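# Optimal rates for one-step estimation of the marginal effect in fixed-effect panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-within estimator of Lee, Mukherjee and Ullah recovers the gradient of a regression function in a fixed-effect panel without iteration, but its theory requires a long panel. We determine how far any estimator of this kind can be improved. Call an estimator *one-step of size* $k$ if it sees the outcomes only through $k$ linear sums, in which each individual's weights are a non-random function of that individual's covariates. Let the regression function of $d$ covariates have Hölder smoothness $s>\max(1,d/2)$, and let the errors be strictly exogenous with bounded covariance. The covariate densities at up to four dates are assumed bounded, and those of pairs bounded below, but they need not be smooth. For $n\to\infty$ individuals, any $T\ge2$ periods and any $k$ above a constant, the minimax rate of such estimators is
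$$
(nT)^{-\frac{s-1}{2s+d}}+\big(nT^2k\,\rho^{-d/s}\big)^{-\frac{s-1}{2s+2d}},
$$
where $\rho$ bounds the sup-norm dependence between covariates at least $T/2$ periods apart. If $\rho$ is fixed, the local-within estimator of the appropriate degree is rate optimal among one-step estimators of bounded size. If $T$ is also fixed, all these estimators suffer a doubling of the dimension, and order $n^{d/(2s+d)}$ sums are necessary and sufficient to undo it. If $\rho=T^{-2}$, a new estimator of bounded size attains Stone's rate once $T\ge n^{1/8}$.

*AMS subject classifications:* primary 62G08; secondary 62C20.

*Keywords:* Fixed effects; Local-within-transformation; Minimax lower bound; One-step estimation; Panel data.

## 1. Introduction

The transformations that remove fixed effects from a linear regression interact badly with kernel smoothing. Consider the model
$$
y_{i,t}=m(X_{i,t})+\eta_i+u_{i,t},\qquad i\in\{1,\dots,n\},\quad t\in\{1,\dots,T\},\tag{1}
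$$
where $X_{i,t}\in\mathbb R^d$ and $\eta_i$ may depend on the covariates. Lee, Mukherjee and Ullah [4] showed that a local linear fit to within-transformed data is inconsistent for the gradient of $m$. They repaired it by demeaning with kernel weights. Their estimator takes a single step and is much cheaper than profiling [14], backfitting [2,6] or marginal integration [10].

Its theory requires $Th^d\to\infty$, where $h$ is the bandwidth. For an $s$-smooth function, Stone's rate $(nT)^{-(s-1)/(2s+d)}$ for the gradient [13] calls for $h\asymp(nT)^{-1/(2s+d)}$. The requirement then reads $T/n^{d/(2s)}\to\infty$.

We ask whether this restriction comes from the particular transformation or from one-step estimation itself. To make the question precise, we consider all estimators that use the outcomes only through $k$ linear sums, with weights computed individual by individual. Any computation may follow, and it may use the covariates of the whole sample. In a cross-section this restriction costs nothing, because a local polynomial estimator needs only a fixed number of such sums.

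With fixed effects it does have a cost, and we find its order for all relative sizes of $n$, $T$ and $k$. We assume $s>\max(1,d/2)$, strict exogeneity, and upper and lower bounds on covariate densities. There are three conclusions.

- Unless the serial dependence of the covariates is assumed to decay, no one-step estimator of bounded size improves on the rate of the local-within estimator.
- Additional sums improve the rate by a power of $k$, which we identify.
- If dependence decays in the supremum norm, the panel can be much shorter than [4] requires. We give an estimator that achieves this and show that its requirement on $T$ is sharp.

Besides [4], the closest work is that of Rodriguez-Poo and Soberón [12] on varying coefficient panels. They remove the bias of differencing with a kernel of higher dimension, obtain a slower rate, and recover the usual rate by a backfitting step. This work, like [2,3,6,10,14], analyzes particular estimators. We know of no earlier lower bound showing that the loss is unavoidable for a whole class of procedures. Nonparametric regression from sketches or under communication constraints is studied in [16,17]. There the target is an entire function and there are no fixed effects, whereas our target has only $d$ coordinates. Unrestricted minimax rates for additive models with unknown dependent designs are studied in [1].

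Our lower bound borrows two ideas. One is to perturb two unknown functions by common random signs, as in Robins et al. [11]. The other is to hide a function in the kernel of $k$ linear measurements, as in information-based complexity [9]. The new ingredient is a random colouring of the covariate space, which makes these ideas work uniformly in $T$ while keeping the marginal density exactly uniform.

Section 2 defines the estimators and Section 3 states the results. Section 4 explains the least favourable design, and Section 5 lists what remains open. The Appendix contains all proofs.

## 2. One-step estimation and reference cubes

The covariates take values in $\mathcal X=[-1/2,1/2]^d$, and the target is $\beta=\nabla m(0)$. Write $X_i=(X_{i,1},\dots,X_{i,T})$, define $y_i$ and $u_i$ likewise, and let $\mathbf X=(X_1,\dots,X_n)$.

**Definition.** An estimator is *one-step of size $k$* if it has the form
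$$
\hat\beta=\Phi(\mathbf X,Y_B),\qquad Y_B=\sum_{i=1}^nB(X_i)^\top y_i\in\mathbb R^k,\tag{2}
$$
where $B:\mathcal X^T\to\mathbb R^{T\times k}$ and $\Phi$ are non-random measurable maps.

Both maps may depend on $n$, $T$ and the constants in our assumptions. We impose no boundedness, locality or moment condition on $B$. With non-random bandwidths, the local-within, global-within and first-difference estimators in [4] have size $d$, as does the product-kernel estimator of their Remark 3. A within-group series estimator with $k$ fixed basis functions has size $k$. A bias correction computed from $\mathbf X$ and $Y_B$ does not change the size.

Fix $s>1$. Let $p(x)$ list the monomials of degrees $1,\dots,\lceil s\rceil-1$, with $x_1,\dots,x_d$ first, and let $d_s$ be its length. Write $[\theta]_{1:d}$ for the first $d$ entries of $\theta$, and $\Gamma^+$ for the Moore–Penrose inverse of $\Gamma$.

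Let $K\ge0$ be a bounded kernel supported in $\mathcal X$ with $\int K=1$. Put $K_{i,t}=K(X_{i,t}/h)$ and $p_{i,t}=p(X_{i,t}/h)$. With the convention $0/0=0$, let
$$
p^*_{i,t}=p_{i,t}-\frac{\sum_rK_{i,r}p_{i,r}}{\sum_rK_{i,r}}.
$$
The local-within estimator is
$$
\hat\beta_{LW}=\frac1h\Big[\Big(\sum_{i,t}K_{i,t}p^*_{i,t}p^{*\top}_{i,t}\Big)^{+}\sum_{i,t}K_{i,t}p^*_{i,t}y_{i,t}\Big]_{1:d}.\tag{3}
$$
It has size $d_s$. For $s\le2$ it is the estimator of [4], and for $s>2$ it is the local polynomial version.

Estimator (3) uses a visit to $U=[-h/2,h/2]^d$ only if the same individual visits $U$ again. Our second estimator compares that visit with observations elsewhere. Take disjoint *reference cubes* $I_1,\dots,I_J\subset\mathcal X\setminus U$, with side $H\ge h$ and centres $z_1,\dots,z_J$. Define
$$
Z_j(x,z)=\big(p(x/h)^\top,\ 1,\ p\{(z-z_j)/H\}^\top\big)^\top\mathbf 1(x\in U,\ z\in I_j),
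$$
a vector of length $k_0=2d_s+1$. Let $\mathcal T=\{(t,r):|t-r|\ge T/2\}$ and $\mathcal N=n|\mathcal T|h^dH^d$, and set
$$
\hat\Gamma_j=\frac1{\mathcal N}\sum_i\sum_{(t,r)\in\mathcal T}(Z_jZ_j^\top)(X_{i,t},X_{i,r}),\qquad
\hat b_j=\frac1{\mathcal N}\sum_i\sum_{(t,r)\in\mathcal T}Z_j(X_{i,t},X_{i,r})(y_{i,t}-y_{i,r}).
$$
Let $\mathcal G$ contain the $\lceil J/2\rceil$ indices for which the least eigenvalue of $\hat\Gamma_j$ is largest, with ties broken by index. The reference-cube estimator is
$$
\hat\beta_{RC}=\frac1{h|\mathcal G|}\sum_{j\in\mathcal G}[\hat\Gamma_j^{+}\hat b_j]_{1:d}.\tag{4}
$$
It is one-step of size $k_0J$.

## 3. Statistical properties

Let $\|m\|_s$ be the Hölder norm on $\mathcal X$. It is the largest of the sup-norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Fix $\bar c\ge2$, and let $\rho\in(0,1]$.

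**Assumption A.**

(i) $\|m\|_s\le1$.

(ii) The triples $(X_i,\eta_i,u_i)$ are iid over $i$, with $E\eta_i=0$ and $E\eta_i^2\le\bar c$.

(iii) $E(u_i\mid X_i,\eta_i)=0$ and $\operatorname{var}(u_i\mid X_i,\eta_i)\preceq I_T$.

(iv) The sequence $X_{i,1},\dots,X_{i,T}$ is stationary with marginal density $f$. Its joint density at any four or fewer distinct dates is at most $\bar c$. The pair densities satisfy $f_{t,r}\ge1/\bar c$ on $\mathcal X^2$.

(v) $|f_{t,r}(x,z)-f(x)f(z)|\le\bar c^{\,2}\rho$ whenever $|t-r|\ge T/2$.

For $\rho=1$, condition (v) follows from (iv). The covariates may then contain a permanent individual component. If their sup-norm dependence at lag $\ell$ is $O(\ell^{-a})$, we may take $\rho=T^{-a}$ for a suitable $\bar c$.

These conditions differ from those of [4]. They are global, they add a lower bound on pair densities and upper bounds at three and four dates, and (v) does not follow from strong mixing. On the other hand, $f$ need not be smooth and $T$ need not be large.

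Define
$$
h_0=(nT)^{-1/(2s+d)},\qquad h_1=\big(nT^2k\,\rho^{-d/s}\big)^{-1/(2s+2d)},\qquad h_*=\max(h_0,h_1).
$$
Stone's rate is $h_0^{s-1}$. Our main result is the following lower bound.

**Theorem 1.** *Let $s>\max(1,d/2)$. There is a constant $c>0$, depending only on $s$ and $d$, with the following property. For all $n\ge1$, $T\ge2$, $k\ge1$, $\rho\in(0,1]$ and every one-step estimator $\hat\beta$ of size $k$, some model satisfying Assumption A has*
$$
\Pr\big(|\hat\beta-\beta|>c\,h_*^{s-1}\big)>1/4 .
$$
*The model can be taken to have $f\equiv1$, bounded fixed effects and iid standard normal errors. The bound persists if $\Phi$ is also given the law of $X_i$.*

To attain the bound for $k\ge k_0$, we take $h=h_*$ in (4) and put $H_T=T^{-1/d}/8$. If $h\ge H_T$, we set $H=h$ and $J=1$. Otherwise we set
$$
H=\min(h\rho^{-1/s},H_T),\qquad J=\big\lfloor\min\{k/k_0,\ (H_T/H)^d\}\big\rfloor.\tag{5}
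$$
Since $h_*\le n^{-1/(2s+2d)}$, we have $h\le1/4$ for large $n$. The reference cubes then fit inside $[1/4,1/2]^d$, and the size is at most $k$.

From now on $n\to\infty$, while $T\ge2$, $k$ and $\rho$ may vary with $n$ in any way. An estimator *attains the rate* $r_n$ if its error is $O_p(r_n)$ uniformly over the models satisfying Assumption A.

**Theorem 2.** *Let $s>\max(1,d/2)$ and $k\ge k_0$. With the choices above, $\hat\beta_{RC}$ attains the rate $h_*^{s-1}$.*

**Theorem 3.** *Let $s>1$. With $h=\max\{h_0,(nT^2)^{-1/(2s+2d)}\}$, the estimator $\hat\beta_{LW}$ attains the rate $h^{s-1}$.*

The next statement follows from these theorems and the identity $(h_1/h_0)^{2s+2d}=\rho^{d/s}/(kTh_0^d)$.

**Corollary 1.** *Let $s>\max(1,d/2)$.*

*(i) Suppose $\rho$ is fixed. For every sequence $T\ge2$, the estimator $\hat\beta_{LW}$ attains the best rate available to one-step estimators of bounded size. This is Stone's rate if and only if $T\gtrsim n^{d/(2s)}$. For bounded $T$ it is $n^{-(s-1)/(2s+2d)}$.*

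*(ii) A one-step estimator of size $k\ge k_0$ can attain Stone's rate if and only if*
$$
k\gtrsim\rho^{d/s}\big(n^d/T^{2s}\big)^{1/(2s+d)}.
$$

*(iii) Suppose $\rho=T^{-a}$ with $a\ge0$. A one-step estimator of bounded size can attain Stone's rate if and only if*
$$
T\gtrsim n^{sd/\{2s^2+ad(2s+d)\}}.
$$

For $a=2$ the last exponent is $sd/\{2(s+d)^2\}\le1/8$. Table 1 gives some values.

**Table 1.** Consequences of Corollary 1. The three columns after $(s,d)$ have $T$ and $\rho$ fixed. The last two give the panel length needed for Stone's rate with bounded $k$.

| $(s,d)$ | Stone's rate | Best rate, bounded $k$ | Size needed | $T$ needed, $\rho=1$ | $T$ needed, $\rho=T^{-2}$ |
|---|---|---|---|---|---|
| $(2,1)$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{1/5}$ | $n^{1/4}$ | $n^{1/9}$ |
| $(2,3)$ | $n^{-1/7}$ | $n^{-1/10}$ | $n^{3/7}$ | $n^{3/4}$ | $n^{3/25}$ |
| $(3,1)$ | $n^{-2/7}$ | $n^{-1/4}$ | $n^{1/7}$ | $n^{1/6}$ | $n^{3/32}$ |
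| $(3,5)$ | $n^{-2/11}$ | $n^{-1/8}$ | $n^{5/11}$ | $n^{5/6}$ | $n^{15/128}$ |

**Remark 1** (*Low smoothness*). The condition $s>d/2$ is used only to bound (A.10) and (A.13). For every $s>1$, Theorem 1 therefore holds when $kT$ is bounded, and Theorem 2 holds when $k$ is bounded. The constants then depend on these bounds. In particular, for bounded $T$ and fixed $\rho$, the optimality of $\hat\beta_{LW}$ holds in every dimension.

## 4. Discussion

The usual lower bound places a bump of height $h^s$ on $U$. When $h$ is much larger than $h_0$, the full sample reveals this bump. We hide it from $Y_B$ as follows.

Divide the rest of $\mathcal X$ into small cells and colour them at random. Add to $m$ a smooth oscillation whose average on a colour class is positive for half of the colours and negative for the others. A fraction of order $\rho$ of the individuals who visit $U$ spend all their other dates in a single colour class. The sign of that colour is correlated with the sign of the bump at the visit. With an oscillation of height $h^s/\rho$, the two contributions to within-individual differences cancel on average. Smoothness permits this height on cells of side $h\rho^{-1/s}$, which explains (5).

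Weights adapted to the colouring would detect the oscillation. The map $B$, however, is chosen before the colouring, and one individual's path reveals little about it. Although $\Phi$ may learn the colouring from $\mathbf X$, the outcomes have already been summed by then.

The main difficulty is uniformity in $T$. A smooth function cannot be constant on each colour class when the classes cover the space, and a systematic error near cell boundaries would accumulate over the $T-1$ other dates. Formula (A.2) removes this error. It makes the conditional mean of the oscillation, given a colour class, essentially constant up to the boundary of that class.

**Remark 2** (*Mixing*). The least favourable design is within total variation distance $\rho/3$ of the iid uniform design. Its strong mixing coefficients over the observed dates are therefore at most $\rho$. When $T$ is bounded, its joint density lies between $1/2$ and a constant. The Markov chain of order $T-1$ that it defines is then stationary and satisfies Doeblin's condition, with constants free of $n$. Thus, in a short panel, neither geometric mixing nor a smooth marginal density removes the loss.

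## 5. Conclusions

Under Assumption A with $s>\max(1,d/2)$, we have found the minimax rate of one-step estimation as a function of the number of sums. For fixed $\rho$, the order of the panel length required in [4] is necessary for every estimator of bounded size. When $\rho$ decays, it can be reduced by the amount in Corollary 1 and no further.

Three cases are not settled here. One is $s\le d/2$ with unbounded $kT$. Another is a randomized choice of $B$. The third is a class of designs with uniformly smooth joint densities, since the pair densities in our construction oscillate rapidly.

## Appendix

Constants $c,C>0$ may change from line to line. In the lower bound they depend only on $s$ and $d$. In the upper bounds they may also depend on $\bar c$ and $K$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and for the volume or cardinality of a set. For a measure $\mu$, we write $\mu F=\int F\,d\mu$. Cell boundaries are ignored.

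We first construct the design and prove five lemmas about it. Let $q=2^d+2$ and $\sigma_l=(-1)^l$ for $l\in\{1,\dots,q\}$, so that $\sum_l\sigma_l=0$. Let $0<h\le H$, where $1/H$ is an integer congruent to $1$ modulo $q$. Put $N=H^{-d}-1$ and $M=N/q$. In the lemmas we assume that
$$
kT\le M/4,\qquad\text{and $N$ exceeds a sufficiently large constant.}\tag{A.1}
$$

Regard $\mathcal X$ as a torus and divide it into cubic cells of side $H$. One cell is $I_0=[-H/2,H/2]^d\supset U$. The other $N$ cells are called *outer*, and their union is $O$. Let $\mathcal V$ be the set of grid vertices that are not vertices of $I_0$.

Fix a smooth function $\vartheta\ge0$, supported in $(-1,1)$, whose integer translates sum to one. The periodized functions $\varphi_v(x)=\prod_{j=1}^d\vartheta\{(x_j-v_j)/H\}$, indexed by all grid vertices, form a partition of unity. For $w\in\mathbb R^{\mathcal V}$, put $g_w=\sum_{v\in\mathcal V}w_v\varphi_v$. Then $g_w=0$ on $I_0$, and
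$$
|g_w|\le\|w\|_\infty,\qquad\|g_w\|_s\le CH^{-s}\|w\|_\infty,\qquad\int g_w^2\le H^d|w|^2.
$$

Let $\omega$ be a uniformly random colouring of the outer cells, with exactly $M$ cells of each colour $l\in\{1,\dots,q\}$. Let $S_l$ be the union of the cells of colour $l$. For $v\in\mathcal V$, let $L_v$ be the set of colours on the $2^d$ cells around $v$. Define
$$
G_v=\frac{q-1}{q-|L_v|}\sum_{l\in L_v}\sigma_l,\qquad g=g_G.\tag{A.2}
$$
Since $\sum_l\sigma_l=0$, we have $|G_v|\le q-1$. In the lemmas, $E$ and $\Pr$ refer to $\omega$.

**Lemma 1.** *Let $\Lambda(x,z)=\mathbf 1(\|x-z\|_\infty\le3H)+1/N$, with distance measured on the torus. Then $|E\{g(x)g(z)\}|\le C\Lambda(x,z)$ for all $x,z$. Moreover, for $x,z\in S_l$,*
$$
\big|E[\{g(x)-\sigma_l\}\{g(z)-\sigma_l\}\mid S_l]\big|\le C\Lambda(x,z).
$$

**Proof.** As $g$ is bounded, we may assume $\|x-z\|_\infty>3H$. The value $g(x)$ depends only on the block of $3^d$ cells centred at the cell of $x$. The blocks of $x$ and $z$ are disjoint, so one of them, say that of $x$, does not contain $I_0$. All vertices of the cell of $x$ then belong to $\mathcal V$.

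Given $S_l$, the remaining colours in the two blocks form a sample of bounded size drawn without replacement. Its law is within total variation distance $C/N$ of the law of independent uniform draws from the other $q-1$ colours. Under the latter law, $g(x)$ and $g(z)$ are independent.

Under the same law, consider a vertex $v$ of the cell of $x$. We have $l\in L_v$. Given $|L_v|=j$, the set $L_v\setminus\{l\}$ is a uniform $(j-1)$-subset of the other colours. The conditional mean of $\sum_{l'\in L_v}\sigma_{l'}$ is therefore
$$
\sigma_l-(j-1)\frac{\sigma_l}{q-1}=\frac{q-j}{q-1}\,\sigma_l .
$$
Hence $G_v$ has mean $\sigma_l$, and so does $g(x)$. This proves the second assertion. The first follows in the same way, because each $G_v$ has mean zero under independent uniform colours. $\square$

We will use Lemma 1 together with the bound
$$
\iint|b(x)|\,|b(z)|\,\Lambda(x,z)\,dx\,dz\le\frac CN\int|b|^2,\tag{A.3}
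$$
which holds because $\Lambda$ is symmetric and $\int\Lambda(x,z)\,dz\le C/N$.

**Lemma 2.** *Let $V\subset\mathbb R^{\mathcal V}$ be a fixed subspace of dimension at most $k$. With probability at least $3/4$, there is $\zeta\in\mathbb R^{\mathcal V}$ such that $G-\zeta\perp V$, $\|\zeta\|_\infty\le C$ and $|\zeta|^2\le Ck$.*

**Proof.** We first show that
$$
\Pr(a^\top G>u|a|)\le Ce^{-cu^2}\qquad\text{for all }a\in\mathbb R^{\mathcal V},\ u>0.\tag{A.4}
$$
The set of cells around a vertex meets at most $3^d-1$ other such sets. We can thus split $\mathcal V$ into at most $3^{d+1}$ groups, within each of which these sets are disjoint and cover at most $N/2$ cells.

A given assignment of colours to $N'\le N/2$ cells has probability $q^{-N'}\pi_1/\pi_2$. Here $\pi_1$ is a point probability of the symmetric multinomial law with $N-N'$ trials, and $\pi_2$ is the central probability with $N$ trials. Stirling's formula gives $\pi_1\le CN^{-(q-1)/2}$ and $\pi_2\ge cN^{-(q-1)/2}$. Probabilities concerning one group are therefore at most $C$ times their values under independent uniform colours. Under that law the $G_v$ in a group are independent, centred and bounded. Hoeffding's inequality and a union bound over the groups give (A.4).

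Following Montgomery-Smith [8], consider the norm
$$
\|a\|_*=\min_{a=a'+a''}\big(\|a'\|_1+\sqrt k\,|a''|\big).
$$
Its dual norm is $\max(\|\zeta\|_\infty,|\zeta|/\sqrt k)$. Since $\|G\|_\infty\le q$, (A.4) gives $\Pr(a^\top G>u\|a\|_*)\le Ce^{-cu^2k}$ for $u\ge q$.

The unit sphere of $(V,\|\cdot\|_*)$ has a $1/2$-net with at most $5^k$ points. Hence, for a large constant $u$, with probability at least $3/4$ we have $a^\top G\le2u\|a\|_*$ for all $a\in V$. By the Hahn–Banach theorem, the functional $a\mapsto a^\top G$ on $V$ has an extension $a\mapsto a^\top\zeta$ of dual norm at most $2u$. $\square$

Let $Q$ be the law of $T-1$ independent uniform points of $O$. A configuration is determined by two objects. Its *pattern* records which points share a cell and where each point lies within its cell. Its *list* records the $D\le T-1$ distinct occupied cells, in order of appearance. Under $Q$, given the pattern, the list is uniform over the $D$-tuples of distinct outer cells.

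For a union $S$ of $M$ outer cells, define $Q_S$ by keeping the law of the pattern and drawing the list uniformly from the $D$-tuples of distinct cells of $S$. Under $Q_S$ each point is uniform on $S$. On any $j$ coordinates we have $Q_S\le(2q)^jQ$, by (A.1). Also $EQ_{S_l}=Q$.

**Lemma 3.** *Let $S=S_l$ and let $F$ be bounded, measurable and vector valued. Then*
$$
E|Q_SF-QF|^2\le C\frac TN\,Q|F|^2 .
$$
*For every coordinate $r$ and every $z\in O$,*
$$
E\big\{|Q_S(F\mid x_r=z)-Q(F\mid x_r=z)|^2\ \big|\ z\in S\big\}\le C\frac TN\,Q(|F|^2\mid x_r=z).
$$

**Proof.** By Jensen's inequality we may fix the pattern and average over the orderings of the list. It then suffices to treat a scalar, centred function $F$ on the $D$-subsets of an $N$-set.

Draw $j=\lfloor M/D\rfloor$ disjoint $D$-subsets $A_1,\dots,A_j$ uniformly from the cells of $S$. Then $Q_SF=E\{j^{-1}\sum_aF(A_a)\mid S\}$. Unconditionally, $(A_1,A_2)$ is a uniform ordered pair of disjoint $D$-subsets, that is, a uniform oriented edge of the Kneser graph.

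For $N>2D$, the adjacency eigenvalues of this graph are $(-1)^a\binom{N-D-a}{D-a}$, $a\in\{0,\dots,D\}$, and the eigenspace for $a=0$ consists of the constants [5]. Thus $|E\{F(A_1)F(A_2)\}|\le\{D/(N-D)\}\,QF^2$. It follows that
$$
E(Q_SF)^2\le\Big(\frac1j+\frac D{N-D}\Big)QF^2\le C\frac TN\,QF^2 .
$$

For the second assertion, the pattern has the same conditional law under $Q_S$ and $Q$ given $x_r=z$. Remove the cell of $z$ and repeat the argument with $(N-1,M-1,D-1)$. Patterns with $D=1$ contribute nothing. $\square$

Fix a smooth odd function $\phi_0$, supported in the interior of $\mathcal X$, with $|\phi_0|\le1$ and $\nabla\phi_0(0)\ne0$. Put $\phi(x)=\phi_0(x/h)$ and $\psi_l=\mathbf 1_U+\sigma_l\phi$. Then $0\le\psi_l\le2$ and $\int\psi_l=h^d$.

Let $P_0$ be the uniform law on $\mathcal X^T$. Let $\mathcal E$ be the event that exactly one coordinate lies in $I_0$, and on $\mathcal E$ let $\tau$ be its index. With $\pi=|O|^{T-1}\le1$, define the measures
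$$
\nu_l=\pi\sum_{t=1}^T\psi_l(x_t)\,dx_t\otimes Q(dx_{-t}),\qquad
\nu_l^\omega=\pi\sum_{t=1}^T\psi_l(x_t)\,dx_t\otimes Q_{S_l}(dx_{-t}).
$$
Both are carried by $\mathcal E$ and have mass $\pi Th^d\le1$. Also $\nu_l=\mathbf 1_{\mathcal E}\,\psi_l(x_\tau)P_0\le2P_0$. The least favourable design is
$$
P_\omega=P_0+\frac\kappa q\sum_{l=1}^q(\nu_l^\omega-\nu_l),\qquad\kappa=c_1\rho,
$$
where $c_1\le1/3$ is a small constant.

**Lemma 4.** *For every $\omega$, $P_\omega$ is a probability measure that satisfies Assumption A(iv)–(v) with $f\equiv1$. Moreover $P_\omega\ge P_0/2$ and $EP_\omega=P_0$.*

**Proof.** Since $q^{-1}\sum_l\psi_l=\mathbf 1_U$, we have $q^{-1}\sum_l\nu_l\le P_0$, and so $P_\omega\ge(1-\kappa)P_0$. The total mass is one, and $EP_\omega=P_0$ because $EQ_{S_l}=Q$. The law is exchangeable, hence stationary.

In the marginal of coordinate $r$, the terms with $t=r$ cancel. The terms with $t\ne r$ cancel after summing over $l$, because the $S_l$ partition $O$ into equal parts. Thus $f\equiv1$.

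Now fix at most four dates. The $t$-th summand of $\nu_l$ or $\nu_l^\omega$ has marginal density at most $C$ if $t$ is one of these dates, and at most $Ch^d$ otherwise. The corresponding density of $P_\omega$ is therefore within $C\kappa(1+Th^d)\le\rho/2$ of one, provided $c_1$ is small. $\square$

For a map $A:\mathcal X^T\to\mathbb R^{T\times k}$ with rows $A_t^\top$, and a function $\chi$ on $\mathcal X$, write $A[\chi]=\sum_tA_t\,\chi(x_t)$.

**Lemma 5.** *Let $A$ be bounded and measurable, with $\sum_tA_t=0$ and $P_0(A^\top A)\preceq I_k$. With probability at least $1/2$, there is $w\in\mathbb R^{\mathcal V}$ with $\|w\|_\infty\le C$ such that $m_*=\phi+g_w/\kappa$ satisfies*
$$
|P_\omega A[m_*]|^2\le C\Delta,\qquad\Delta=kT^2h^d/N .
$$

**Proof.** The linear map $w\mapsto P_0A[g_w]$ has rank at most $k$. Apply Lemma 2 to the orthogonal complement of its kernel, and put $w=G-\zeta$. On the event of that lemma $P_0A[g_w]=0$, so
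$$
P_\omega A[m_*]=P_0A[\phi]+\frac1q\sum_l(\nu_l^\omega-\nu_l)\big(\kappa A[\phi]+A[g]-A[g_\zeta]\big).
$$
On $\mathcal E$ we have $A[\phi]=A_\tau\phi(x_\tau)$. Since $g(x_\tau)=0$ and $\sum_tA_t=0$, we also have on $\mathcal E$
$$
A[g]=\sum_{r\ne\tau}A_r\{g(x_r)-\sigma_l\}-\sigma_lA_\tau .
$$
The identity $q^{-1}\sum_l\sigma_l\psi_l=\phi$ gives $q^{-1}\sum_l\sigma_l\,\nu_lA_\tau=P_0(\mathbf 1_{\mathcal E}A[\phi])$. This term cancels the bump on $\mathcal E$. What remains is
$$
P_\omega A[m_*]=\Psi_0+\frac1q\sum_l(\Psi_{1,l}+\Psi_{2,l}-\Psi_{3,l}-\Psi_{4,l}),
$$
where
$$
\Psi_0=P_0(\mathbf 1_{\mathcal E^c}A[\phi]),\qquad
\Psi_{1,l}=(\nu_l^\omega-\nu_l)\big[\{\kappa\phi(x_\tau)-\sigma_l\}A_\tau\big],
$$
$$
\Psi_{2,l}=\nu_l^\omega\sum_{r\ne\tau}A_r\{g(x_r)-\sigma_l\},\qquad
\Psi_{3,l}=\nu_lA[g],\qquad
\Psi_{4,l}=(\nu_l^\omega-\nu_l)A[g_\zeta].
$$
We bound these terms in turn, using $\nu_l|A|^2\le2k$.

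For a unit vector $e\in\mathbb R^k$, the Cauchy–Schwarz inequality gives
$$
(e^\top\Psi_0)^2\le P_0|Ae|^2\cdot P_0\Big\{\mathbf 1_{\mathcal E^c}\sum_t\phi(x_t)^2\Big\}\le Th^d\cdot TH^d\le\Delta .
$$

For $\Psi_{1,l}$, apply Cauchy–Schwarz to the sum and integral over $(t,x_t)$, whose total weight is at most $Th^d$. Then apply the first part of Lemma 3 with $x_t$ fixed. This gives
$$
E|\Psi_{1,l}|^2\le CTh^d\,\frac TN\,\nu_l|A|^2\le C\Delta .
$$

For the other terms, fix $l$ and write $S=S_l$. Define
$$
b(z)=\pi\sum_t\sum_{r\ne t}\int\psi_l(x_t)\,Q(A_r\mid x_r=z)\,dx_t,\qquad z\in O .
$$
For $z\in S$, define $b_S(z)$ in the same way with $Q_S$ in place of $Q$. Then
$$
\Psi_{2,l}=\frac q{|O|}\int_Sb_S\,(g-\sigma_l),\qquad\Psi_{3,l}=\frac1{|O|}\int_Ob\,g,
$$
$$
\Psi_{4,l}=\frac q{|O|}\int_S(b_S-b)\,g_\zeta+\frac1{|O|}\int_O(q\mathbf 1_S-1)\,b\,g_\zeta .
$$
The total weight over $(t,r,x_t)$ is at most $T^2h^d$. Hence Cauchy–Schwarz yields
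$$
\int_O(e^\top b)^2\le T^2h^d\,\nu_l|Ae|^2\le2T^2h^d\qquad\text{for }|e|=1.\tag{A.5}
$$
In the same way, the second part of Lemma 3 and (A.1) yield
$$
E\int_S|b_S-b|^2\le CT^2h^d\,\frac TN\,\nu_l|A|^2\le CT^2h^d.\tag{A.6}
$$
Consequently $\int_O|b|^2$ and $E\int_S|b_S|^2$ are at most $CkT^2h^d$. The function $b$ is non-random, and $b_S$ depends on $\omega$ only through $S$. Lemma 1 and (A.3) therefore give $E|\Psi_{2,l}|^2+E|\Psi_{3,l}|^2\le C\Delta$.

By Markov's inequality, there is an event of probability at least $3/4$ on which, for all $l$,
$$
|\Psi_{1,l}|^2+|\Psi_{2,l}|^2+|\Psi_{3,l}|^2\le C\Delta,\qquad\int_S|b_S-b|^2\le CT^2h^d .
$$
Intersect it with the event of Lemma 2, on which $\int g_\zeta^2\le Ck/N$. Cauchy–Schwarz and (A.5) then give $(e^\top\Psi_{4,l})^2\le CT^2h^dk/N$ for every unit vector $e$. $\square$

**Proof of Theorem 1.** We compare two models with the same design and with iid standard normal errors independent of $\mathbf X$. The first has $m=0$ and $\eta_i=0$. Suppose that the two laws of $(\mathbf X,Y_B)$ are at total variation distance less than $1/2$, and that the second model has $|\beta|>2r$. Then every estimator (2) errs by more than $r$, with probability above $1/4$, in one of the two models. Knowledge of the common design does not help.

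*Step 1: reduction.* Take the design $P_0$, $\eta_i=0$ and $m(x)=ah_0^s\phi_0(x/h_0)$, with $a$ a small constant. The Kullback–Leibler divergence between the full samples is at most $a^2nTh_0^{2s+d}/2=a^2/2$. Pinsker's inequality gives the classical bound $ch_0^{s-1}$.

Put $H_1=h_1\rho^{-1/s}$, so that $(h_1/h_0)^{2s+d}=1/(kTH_1^d)$. Let $c_0$ be a small constant. If $kTH_1^d>c_0$, then $h_*\le Ch_0$ and we are done.

Otherwise, take $h=h_1=h_*$. Let $1/H$ be the largest integer not exceeding $1/H_1$ that is congruent to $1$ modulo $q$. For small $c_0$ we have $h\le H_1\le H\le2H_1$, and (A.1) holds. Since $nT^2kh^{2s+d}H_1^d=1$, we obtain
$$
nh^{2s}\Delta\le C,\qquad h^s/\kappa\le CH^s,\qquad kTH^d\le1.\tag{A.7}
$$

*Step 2: normalizing the weights.* Let $\Pi$ be the $T\times T$ demeaning matrix. Put $\dot B=\Pi B$ and $\hat\Sigma=\sum_i\dot B(X_i)^\top\dot B(X_i)$. There are finitely many colourings, so we can choose $L<\infty$ and $\varepsilon>0$ such that, for every $\omega$:

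- $nP_\omega(|\dot B|>L)\le1$;
- under $P_\omega^n$, with probability at least $0.99$, the matrix $\hat\Sigma$ has no eigenvalue in $(0,\varepsilon)$.

Let $W=\dot B^\top\dot B\,\mathbf 1(|\dot B|\le L)$ and $\lambda=1/\{16\log(100k)\}$. We use a robust scatter equation of the type studied by Maronna [7]:
$$
\Sigma=\varepsilon I_k+nP_0(\theta W),\qquad\theta=\frac{\lambda}{\max\{\lambda,\operatorname{tr}(\Sigma^{-1}W)\}}.\tag{A.8}
$$
The right side is continuous in $\Sigma$. It maps the compact convex set $\{\varepsilon I_k\preceq\Sigma\preceq(\varepsilon+nL^2)I_k\}$ into itself, so Brouwer's theorem provides a solution. Define
$$
\xi=\min\{\lambda,\operatorname{tr}(\Sigma^{-1}W)\},\qquad
\mathcal C=\{|\dot B|\le L,\ \operatorname{tr}(\Sigma^{-1}W)\le\lambda\},\qquad
A=\sqrt n\,\mathbf 1_{\mathcal C}\,\dot B\,\Sigma^{-1/2}.
$$
None of these depends on $\omega$. Equation (A.8) shows that $nP_0\xi\le k$ and that $A$ satisfies the conditions of Lemma 5.

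Since $EP_\omega=P_0$, we have $nP_\omega\xi\le4k$ with probability at least $3/4$. Fix a colouring for which both this inequality and the conclusion of Lemma 5 hold. Then
$$
P_\omega|A|^2\le4k,\qquad nP_\omega(\mathcal C^c)\le1+4k/\lambda.\tag{A.9}
$$
From now on, probabilities refer to a sample with design $P_\omega$.

*Step 3: the alternative.* For a small constant $a>0$, take
$$
m=ah^s\Big(m_*-\int m_*\Big),\qquad\eta_i=-\frac1T\sum_tm(X_{i,t}).
$$
By (A.7), $\|m\|_s\le Ca\le1$ and $\sup|m|\le CaH^s$. The fixed effects are bounded by one, and they are centred because $f\equiv1$. Assumption A therefore holds. As $g_w$ vanishes on $I_0$, we have $\beta=ah^{s-1}\nabla\phi_0(0)$.

In this model $y_i=v_i+u_i$, where $v_i=\Pi\{m(X_{i,1}),\dots,m(X_{i,T})\}^\top$. Note that $|v_i|^2\le Ca^2TH^{2s}$.

*Step 4: the distance between the models.* Given $\mathbf X$, the vector $Y_B$ is normal under both models, with the same covariance. The squared Mahalanobis distance between its two means is
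$$
\sup_{e\in\mathbb R^k}\sum_i\big\{2v_i^\top B(X_i)e-|B(X_i)e|^2\big\}\le\sup_{e\in\mathbb R^k}\sum_i\big\{2v_i^\top\dot B(X_i)e-|\dot B(X_i)e|^2\big\}=:R^2 .
$$
Here $R$ is the length of the projection of the stacked vector $(v_i)$ on the column space of the stacked matrix $(\dot B(X_i))$. Split this vector according to whether $X_i\in\mathcal C$. With $z=\sum_i\mathbf 1_{\mathcal C}(X_i)\dot B(X_i)^\top v_i$, we get
$$
R^2\le2z^\top\hat\Sigma^+z+2\sum_i\mathbf 1_{\mathcal C^c}(X_i)|v_i|^2 .
$$

We now use the matrix Chernoff inequality [15, Remark 5.3]. Consider independent positive semidefinite $k\times k$ matrices of operator norm at most $\lambda$, whose expected sum has least eigenvalue $\mu$. The inequality states that their sum has least eigenvalue above $\mu/2$ with probability at least $1-ke^{-\mu/(8\lambda)}$.

Apply it to the matrices $\Sigma^{-1/2}(\theta W)(X_i)\Sigma^{-1/2}$, together with $\varepsilon\Sigma^{-1}$ divided into sufficiently many equal non-random pieces. By (A.8) and $P_\omega\ge P_0/2$, we have $\mu\ge1/2$. Since $\hat\Sigma\succeq\sum_i(\theta W)(X_i)$, it follows that $\hat\Sigma+\varepsilon I_k\succeq\Sigma/4$ with probability at least $0.99$.

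The vector $z$ lies in the range of $\hat\Sigma$. By the choice of $\varepsilon$, on an event $\mathcal A$ of probability at least $0.98$ we therefore have
$$
z^\top\hat\Sigma^+z\le2z^\top(\hat\Sigma+\varepsilon I_k)^{-1}z\le8z^\top\Sigma^{-1}z=\frac8n\Big|\sum_iA(X_i)^\top v_i\Big|^2 .
$$
The summands are iid with mean $ah^sP_\omega A[m_*]$. Lemma 5 and (A.9) now give
$$
E(R^2\mathbf 1_{\mathcal A})\le Ca^2\big\{nh^{2s}\Delta+kTH^{2s}\log(100k)\big\}.\tag{A.10}
$$
By (A.7), the first term in braces is bounded. The second is at most $(kT)^{1-2s/d}\log(100k)$, which is bounded because $2s>d$.

The conditional total variation distance is at most $R/2$. The unconditional distance is thus at most $0.02+Ca$, which is below $1/2$ for small $a$. $\square$

**Proof of Theorem 2.** Write $n_i(I)=\sum_t\mathbf 1(X_{i,t}\in I)$, and note that $T^2/6\le|\mathcal T|\le T^2$. Our choices give $\rho H^s\le h^s$ and $TJH^d\ge c\min(1,kTh^d\rho^{-d/s})$. Since $h=h_*$,
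$$
nTh^{2s+d}\min(1,TJH^d)\ge c.\tag{A.11}
$$

For $x\in U$ and $z\in I_j$, Taylor's theorem gives
$$
m(x)-m(z)=Z_j(x,z)^\top\theta_j+e_0(x)-e_j(z),
$$
where $[\theta_j]_{1:d}=h\beta$, $|e_0|\le Ch^s$ and $|e_j|\le CH^s$. Accordingly, write $\hat b_j=\hat\Gamma_j\theta_j+\hat\gamma_j+\hat u_j$, where $\hat\gamma_j$ comes from the remainders and $\hat u_j$ from the errors. Let $\Gamma_j=E\hat\Gamma_j$ and $\gamma_j=E\hat\gamma_j$. The entries of $(p(x),1,p(z))$ are linearly independent, so Assumption A(iv) gives $c_2I\preceq\Gamma_j\preceq CI$ for a constant $c_2>0$. Also $|\gamma_j|\le CH^s$.

*Population bias.* Define $\Gamma_j^0$ and $\gamma_j^0$ by replacing $f_{t,r}(x,z)$ with $f(x)f(z)$. Then $\Gamma_j^0\succeq cI$. Assumption A(v) gives $|\Gamma_j-\Gamma_j^0|\le C\rho$ and $|\gamma_j-\gamma_j^0|\le C\rho H^s$.

Under the product weight on $U\times I_j$, project $e_j(z)$ on the constant and the monomials in $z$. The residual has mean zero and is independent of $x$. Hence the projection of $e_j$ on $Z_j$ puts zero coefficients on $p(x/h)$. It follows that
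$$
\big|[\Gamma_j^{-1}\gamma_j]_{1:d}\big|\le C(h^s+\rho H^s)\le Ch^s .
$$

*Sampling of the covariates.* As $U$ and $I_j$ are disjoint, Assumption A(iv) gives
$$
E\{n_i(U)^2n_i(I_j)^2\}\le C\,Th^d(1+Th^d)\,TH^d(1+TH^d).
$$
By independence over $i$,
$$
E|\hat\Gamma_j-\Gamma_j|^2+H^{-2s}E|\hat\gamma_j-\gamma_j|^2\le C\delta^2,\qquad
\delta^2=\frac1n\Big(1+\frac1{Th^d}\Big)\Big(1+\frac1{TH^d}\Big).\tag{A.12}
$$
If $h\ge H_T$, then $H=h$ and $\delta^2\le C/n$. Otherwise $TJH^d\le1$, and (A.11) gives
$$
\delta^2\le CJh^{2s}\le Ch^{2s-d},\qquad H^{2s}\delta^2\le CJH^{2s}h^{2s}\le Ch^{2s}.\tag{A.13}
$$
In both cases $\delta\to0$ uniformly and $H^s\delta\le Ch^s$.

Let $\mathcal A$ be the event that $\hat\Gamma_j\succeq(c_2/2)I$ for all $j\in\mathcal G$. It can fail only if this inequality fails for at least $J/2$ indices. Hence $\Pr(\mathcal A^c)\le C\delta^2$ by (A.12). On $\mathcal A$, for $j\in\mathcal G$,
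$$
|\hat\Gamma_j^{-1}\hat\gamma_j-\Gamma_j^{-1}\gamma_j|\le C\big(|\hat\gamma_j-\gamma_j|+H^s|\hat\Gamma_j-\Gamma_j|\big).
$$
The average of the right side over $\mathcal G$ is at most twice its average over all $j$. Its expectation is therefore at most $CH^s\delta\le Ch^s$.

*Noise.* Let $I=\bigcup_jI_j$. On $\mathcal A$, each coordinate of $|\mathcal G|^{-1}\sum_{j\in\mathcal G}\hat\Gamma_j^{-1}\hat u_j$ has the form $\sum_{i,t}a_{i,t}u_{i,t}$. The coefficients depend only on $\mathbf X$ and satisfy
$$
|a_{i,t}|\le\frac C{J\mathcal N}\big\{\mathbf 1(X_{i,t}\in U)\,n_i(I)+\mathbf 1(X_{i,t}\in I)\,n_i(U)\big\}.
$$
By Assumption A(ii)–(iv), the second moment of this coordinate on $\mathcal A$ is at most
$$
\frac{Cn}{(J\mathcal N)^2}\,E\{n_1(U)n_1(I)^2+n_1(I)n_1(U)^2\}\le C\,\frac{1+TJH^d}{nT^2h^dJH^d}\le Ch^{2s},
$$
where the last step uses (A.11). The three bounds show that $h|\hat\beta_{RC}-\beta|=O_p(h^s)$ uniformly. $\square$

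**Proof of Theorem 3.** Put $n_i=n_i(U)$, $\mu=Th^d$ and $\bar\mu=\mu^2/(1+\mu)$. The choice of $h$ gives $n\mu\ge h^{-2s}$ and $n\mu^2\ge h^{-2s}$, so $n\bar\mu\ge h^{-2s}/2$. Individual $i$ contributes to the Gram matrix in (3) the term
$$
\Omega_i=\sum_tK_{i,t}p^*_{i,t}p^{*\top}_{i,t}
=\frac{\sum_{t,r}K_{i,t}K_{i,r}(p_{i,t}-p_{i,r})(p_{i,t}-p_{i,r})^\top}{2\sum_tK_{i,t}}.
$$
For a unit vector $e$, let $D_i$ be the quadratic form of the numerator at $e$. Then $D_i\le Cn_i(n_i-1)$ and $e^\top\Omega_ie\ge cD_i/n_i$. Assumption A(iv) gives $ED_i\ge c\mu^2$ and $E(D_in_i)\le C(\mu^2+\mu^3)$. By Cauchy–Schwarz,
$$
e^\top(E\Omega_i)e\ge c\,\frac{(ED_i)^2}{E(D_in_i)}\ge c\bar\mu .
$$
Moreover $|\Omega_i|\le Cn_i\mathbf 1(n_i\ge2)$, so $E|\Omega_i|^2\le C\mu^2$. By Chebyshev's inequality, $\Omega=\sum_i\Omega_i\succeq cn\bar\mu I$ outside an event of probability at most
$$
C\mu^2/(n\bar\mu^2)\le C(1/n+h^{2s})\to0 .
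$$

Off that event, the vector in brackets in (3) is a weighted least squares coefficient in a regression with individual intercepts. Let $\theta$ be the part of its error due to the Taylor remainder. Individuals with $n_i\le1$ do not contribute, so
$$
\theta^\top\Omega\,\theta\le Ch^{2s}\sum_in_i\mathbf 1(n_i\ge2).
$$
The last sum has expectation at most $Cn\min(\mu,\mu^2)\le Cn\bar\mu$. Hence $\theta=O_p(h^s)$.

The part due to the errors has conditional mean zero and conditional variance at most $C\Omega^{-1}\preceq Ch^{2s}I$. Dividing by $h$ completes the proof. $\square$
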